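# UNDECIDABILITY OF ACYCLICITY FOR CUBIC MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a sufficiently large fixed dimension, no algorithm decides whether a monotone polynomial mapping of degree three with integer coefficients is acyclic. The problem is $\Pi_2$-complete, and degree three is the least possible. We also construct a single cubic monotone mapping with integer coefficients, again in a large dimension, none of whose Asplund decompositions is computable. These results answer the algorithmic forms of two questions of Borwein and Wiersma in the negative.

**Key words.** monotone operators, acyclic operators, Asplund decomposition, undecidability, computable analysis

**AMS subject classifications.** 47H05, 52A41, 03D35

## 1. Introduction.

Let $T:\mathbb R^n\to\mathbb R^n$ be *monotone*, so that
$$\langle T(x)-T(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$
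We call a proper lower semicontinuous convex function $f$ a *component* of $T$ if $T=\partial f+R$ for some monotone $R$. The operator $T$ is *acyclic* if all its components are affine. An *Asplund decomposition* of $T$ is a representation $T=\nabla f+A$ with $f$ convex and $A$ acyclic. Every continuous monotone $T$ has one; see [2] and [4, Theorem 13]. By a *cubic* mapping we mean a polynomial mapping of degree at most three.

The existence proof uses Zorn's lemma. Borwein and Wiersma [4, section 7] therefore asked whether the acyclic part can be computed by an iterative construction in finite dimensions, and whether acyclicity has an effective characterization. Their results on skew decompositions give reason for hope. They characterize decomposability and weak decomposability through the function
$$f_T(x)=\int_0^1\langle T(tx),x\rangle\,dt$$
[4, Theorems 2 and 3]. For polynomial mappings with rational coefficients, both properties are consequently decidable by Tarski's theorem [15]. So is monotonicity itself, although it is NP-hard for cubic mappings when the dimension varies [1].

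The other two numbered questions of [4], on domains and on sums of acyclic operators, were answered by Bauschke, Wang, and Yao [3] and by Shugart [14]. Lee, Ryu, and Yun [7] recently used the decomposition to accelerate methods for monotone inclusions. They compute it for one nonlinear saddle operator and remark on how few explicit cases are known. We know of no earlier undecidability or noncomputability result for acyclicity or for the decomposition. For a different property of cubic vector fields, global asymptotic stability, undecidability was proved in [13].

We show that neither acyclicity nor the decomposition can be treated algorithmically, even for cubic mappings. In a suitable fixed dimension, acyclicity of cubic monotone mappings with integer coefficients is $\Pi_2$-complete (Theorem 9 and Corollary 10). It is thus strictly harder than the halting problem. Moreover, there is a cubic monotone mapping with integer coefficients that has nonaffine components, but none with a computable gradient (Theorem 11). The dimensions are large, and we do not estimate them.

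Section 2 describes components by Hessian bounds and gives the matching upper bound on the complexity. In section 3 we show that cubic mappings can realize arbitrary sum-of-squares polynomial upper bounds on a bounded Hessian. Section 4 uses such bounds to encode potentials on infinite weighted graphs. The two main theorems follow in sections 5 and 6, and we end with some questions.

## 2. Subdifferential components.

In this section we translate the definition of a component into a differential inequality. A *field* $Q$ on $\mathbb R^n$ assigns a quadratic form $v\mapsto Q(p)[v]$ to each point $p$, continuously in $p$. For a $\mathcal C^1$ mapping $T$ we set
$$Q_T(p)[v]:=\langle DT(p)v,v\rangle,$$
so that $T$ is monotone exactly when $Q_T\ge0$. We write $f\preceq Q$ if $f:\mathbb R^n\to\mathbb R$ is convex, has a locally Lipschitz gradient, and satisfies $\nabla^2f\le Q$ almost everywhere. Throughout, $\rho_\varepsilon$ is a smooth, nonnegative, radial mollifier supported in the ball of radius $\varepsilon$, and $f_\varepsilon:=f*\rho_\varepsilon$.

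**FACT 1.** *Let $T$ be $\mathcal C^1$ and monotone. Then $f$ is a component of $T$ if and only if $f\preceq Q_T$.*

*Proof.* If $T=\partial f+R$, then $\partial f(p)$ is a singleton for every $p$, so $f$ is $\mathcal C^1$. Mollification preserves monotonicity, and hence
$$0\le\nabla^2f_\varepsilon\le Q_T*\rho_\varepsilon.\tag{2.1}$$
Letting $\varepsilon\to0$ shows that $\nabla f$ is locally Lipschitz and $f\preceq Q_T$. Conversely, $f\preceq Q_T$ implies (2.1). Then each $(T-\nabla f)*\rho_\varepsilon$ is monotone, and so is the limit $T-\nabla f$. $\square$

For a differentiable convex $f$, let $\Lambda(f)$ be the subspace of those $v$ for which $\langle\nabla f(\cdot),v\rangle$ is constant. For $v\in\Lambda(f)$, the difference $f(p+v)-f(p)$ is linear in $v$ and independent of $p$. In particular, $\nabla f(p+v)=\nabla f(p)$. A $\mathcal C^1$ curve $\gamma$ is *null* for $Q$ if $Q(\gamma)[\gamma']=0$ identically.

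**FACT 2.** *Let $f\preceq Q$.*

(1) *The gradient $\nabla f$ is constant along every null curve.*

(2) *If $\nabla f$ is constant on one line with direction $v$, then $v\in\Lambda(f)$.*

*Proof.* (1) Put $H=\nabla^2f_\varepsilon(\gamma)$. On a compact piece of the curve,
$$\|(\nabla f_\varepsilon\circ\gamma)'\|^2=\|H\gamma'\|^2\le\|H\|\,H[\gamma']\le C\,(Q*\rho_\varepsilon)(\gamma)[\gamma'],$$
and the right-hand side tends to zero uniformly.

(2) If $q$ lies on the line, monotonicity gives $\langle\nabla f(q)-\nabla f(p),q+tv-p\rangle\ge0$ for all $p$ and all real $t$. Thus $\langle\nabla f(p),v\rangle=\langle\nabla f(q),v\rangle$. $\square$

The next observation explains why we work in degree three.

**FACT 3.** *A monotone polynomial mapping of degree at most two is affine. It is acyclic if and only if its linear part is skew.*

*Proof.* The function $Q_T(\cdot)[v]$ is affine and nonnegative, hence constant. After subtracting a symmetric linear mapping and $T(0)$, we are left with a mapping with skew Jacobian, which is linear by [4, Fact 3]. A nonzero symmetric part gives a quadratic component, while skew mappings are acyclic by [4, Proposition 15]. $\square$

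We use some standard notions from recursion theory [12]. A set is $\Pi_2$ if it has the form $\{e\mid\forall i\,\exists l\ \mathcal R(e,i,l)\}$ with $\mathcal R$ decidable. Such a set is $\Pi_2$-*complete* if every $\Pi_2$ set is its preimage under some computable function. Complete sets exist, and neither they nor their complements are recursively enumerable. We call $F:\mathbb R^n\to\mathbb R^m$ *computable* if an algorithm approximates $F(x)$ to any requested accuracy at any given $x\in\mathbb Q^n$. This asks less than the usual definition, so our negative result covers that definition too.

**PROPOSITION 1** (upper bound). *The acyclic monotone polynomial mappings with rational coefficients form a $\Pi_2$ set.*

*Proof.* Monotonicity is decidable, so let $T$ be monotone. We may assume $T(0)=0$. Write $\Delta_vF(p)=F(p+v)+F(p-v)-2F(p)$. For $p_0,v_0\in\mathbb Q^n$ and an integer $j\ge1$, consider the following system in the unknowns $F(p)$, where $p$ and $v$ range over $\mathbb Q^n$:
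$$
\begin{gathered}
0\le F(p)\le f_T(p),\qquad \Delta_{v_0}F(p_0)\ge1/j,\\
0\le\Delta_vF(p)\le\int_0^1\langle T(p+tv)-T(p-tv),v\rangle\,dt.
\end{gathered}\tag{2.2}
$$
A nonaffine component $f$, normalized by $f(0)=0$ and $\nabla f(0)=0$, solves (2.2) for some $p_0,v_0,j$. The two upper bounds follow by integrating the monotonicity inequality for $T-\nabla f$.

Conversely, a solution is midpoint convex on $\mathbb Q^n$ and bounded on bounded sets. It is therefore Lipschitz on bounded sets and extends to a nonaffine convex $f$ satisfying (2.2) for all real $p,v$. Mollifying in $p$ and letting $v\to0$ along rays gives (2.1), so $f$ is a component.

By Tychonoff's theorem, (2.2) is solvable exactly when every finite subsystem is. Each finite subsystem is a rational linear program. Thus $T$ is acyclic if and only if, for every $p_0,v_0,j$, some finite subsystem is infeasible. $\square$

## 3. Cubic realizations.

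Most fields are not of the form $Q_T$. We remove this obstruction by adding variables, in such a way that no new components appear. The idea of correcting a field by squares of differentials comes from isometric embedding [9]. Equation (3.3) below is a polynomial instance of the von Kármán system, whose weak solutions are studied in [8].

We write fields as products of differentials, so that $Q_T=\sum_i dT_i\,dp_i$. A model to keep in mind is $T(x,y)=(4x^3/3,\,y-2x^2)$, for which $Q_T=(dy-d(x^2))^2$ and every parabola $y=x^2+c$ is null.

**LEMMA 2.** *Let $M\ge0$ be a field on $\mathbb R^n$ whose entries are polynomials of degree at most two. There is a cubic monotone $T$ on $\mathbb R^n\times\mathbb R^{n'}$ whose components are exactly the functions*
$$(p,p')\mapsto f(p)+\langle c,p'\rangle,\qquad f\preceq M,\quad c\in\mathbb R^{n'}.$$
*Here $n'$ depends only on $n$, and the coefficients of $T$ are explicit rational polynomials in those of $M$.*

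*Proof.* Write $M_1\equiv M_2$ if $M_1-M_2=Q_W$ for a cubic mapping $W$ in all the variables in use. If $\ell$ is a linear form and $\deg\mu\le3$, then $d\mu\,d\ell\equiv0$. For linear forms $\ell,m$ put $\ell\diamond m:=d(\ell^2)\,d(m^2)$. Then
$$\ell\diamond\ell\equiv0,\qquad (d(2\ell m))^2\equiv-2\,\ell\diamond m.\tag{3.1}$$
The first relation holds because $\ell\diamond\ell=\frac43d(\ell^3)\,d\ell$. The second follows by adding the first for $\ell+m$ and for $\ell-m$.

For a polynomial $\mu$ of degree at most two,
$$2\mu\,dp_i\,dp_j=d(\mu p_i)\,dp_j+d(\mu p_j)\,dp_i-d\mu\,d(p_ip_j)\equiv-d\mu_2\,d(p_ip_j),$$
where $\mu_2$ is the quadratic part of $\mu$. The squares of the forms $p_i$ and $p_i+p_j$, $i<j$, are a basis of the quadratic forms. Hence
$$M\equiv\sum\gamma_{\ell m}\ \ell\diamond m,\tag{3.2}$$
with one term for each pair of distinct forms from this list. The numbers $\gamma_{\ell m}$ depend linearly on $M$.

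For each pair introduce three new variables $r,s,t$ and two lists of quadratic forms:
$$
\begin{aligned}
\mathcal H^+&=(\ell^2+m^2+r^2,\ \ 2r\ell,\ \ 2rm),\\
\mathcal H^-&=(\ell^2-m^2+s^2,\ \ 2s\ell,\ \ m^2+s^2+t^2,\ \ 2tm,\ \ 2ts).
\end{aligned}
$$
By (3.1), $\sum_{h\in\mathcal H^\pm}(dh)^2\equiv\pm2\,\ell\diamond m$. With $\gamma=\gamma_{\ell m}$, give each member of $\mathcal H^+$ the weight $(1+\gamma^2)/2$ and each member of $\mathcal H^-$ the weight $(1+\gamma+\gamma^2)/2$. These weights are positive, and the weighted sum of the $(dh)^2$ is $\equiv-\gamma\,\ell\diamond m$.

Collect all the new variables into a vector $\omega$. List all the forms as $h_j(p,\omega)$, with weights $c_j>0$. By (3.2) there is a cubic $W(p,\omega)$ with
$$Q_W=M+\sum_jc_j(dh_j)^2.\tag{3.3}$$
Add one more variable $y_j$ for each $j$, and define
$$T(p,\omega,y):=\Big(W(p,\omega),\ \big(c_j(y_j-2h_j(p,\omega))\big)_j\Big).$$
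Then
$$Q_T=M+\sum_jc_j(dy_j-dh_j)^2.\tag{3.4}$$
Thus $T$ is monotone, and the functions in the statement are components. The assertion about coefficients is clear from the construction.

Now let $F\preceq Q_T$. Write $h(p,\omega)-h(p,0)=B(p,\omega)+q(\omega)$, with $B$ bilinear and $q$ quadratic. The coordinates of this mapping belonging to one pair are
$$r^2,\quad 2r\ell,\quad 2rm,\quad s^2,\quad 2s\ell,\quad s^2+t^2,\quad 2tm,\quad 2ts.$$
These are linearly independent, and different pairs use different new variables. So the values of $B+q$ span the $y$-space.

For every $(p,\omega,y)$, the parabola
$$\tau\mapsto\big(p,\ \tau\omega,\ y+\tau B(p,\omega)+\tau^2q(\omega)\big)$$
is null by (3.4), so $\nabla F$ is constant on it. A level set of $\nabla F$ is the set of minimizers of a convex function, and so it is convex. Taking the midpoint of the points with parameters $\pm\tau$ gives
$$\nabla F(p,0,y+\tau^2q(\omega))=\nabla F(p,0,y).$$
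Since $y$ is arbitrary, Fact 2 yields $(0,0,q(\omega))\in\Lambda(F)$. We may therefore drop the term $\tau^2q(\omega)$ from the parabola without changing $\nabla F$, and Fact 2 gives $(0,\omega,B(p,\omega))\in\Lambda(F)$. Taking $p=0$ and subtracting, we find that $\Lambda(F)$ contains $(0,\omega,0)$ and $(0,0,B(p,\omega))$.

Thus $\Lambda(F)$ contains all $(\omega,y)$-directions, and $F$ is a function $f(p)$ plus a linear function of $(\omega,y)$. Testing (3.4) on vectors with $dy=dh$ gives $f\preceq M$. $\square$

We next lower the degree of a field. Let $P_1,\dots,P_r$ be matrices with $n$ columns whose entries are rational polynomials in $x\in\mathbb R^n$ and an auxiliary vector $z$. We call $g:\mathbb R^n\to\mathbb R$ *admissible* for this list if it is convex with Lipschitz gradient and, for almost every $x$,
$$\nabla^2g(x)[v]\le\|v\|^2\quad\text{and}\quad\nabla^2g(x)[v]\le\|P_i(x,z)v\|^2\qquad\text{for all }i,z,v.\tag{3.5}$$
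The following lemma is a variant of the linearization of matrix polynomials [6].

**LEMMA 3.** *Given one matrix $P(x,z)$, there are a field $M\ge0$ in $x$ and further variables, with polynomial entries of degree at most two, and an $\varepsilon>0$ with the following properties.*

(1) *Every $f\preceq M$ is an admissible function of $x$ plus a linear function of the other variables.*

(2) *If $g$ is admissible, then $\varepsilon g(x)\preceq M$.*

*Proof.* Put $X=(x,z)$ and $\widehat X=(1,X)$, and let $d\ge1$ bound the degree of $P$. Let $\mathcal Z$ be the span of the tensors $v\otimes\widehat X^{\otimes d}$ with $v\in\mathbb R^n$. This is the space of tensors symmetric in their last $d$ slots. We use their distinct entries as coordinates and give $\mathcal Z$ the Euclidean tensor norm.

Every monomial of degree at most $d$ is an entry of $\widehat X^{\otimes d}$. Hence there are constant linear maps $E,F$ on $\mathcal Z$, with $F$ depending linearly on $P$, such that
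$$E(v\otimes\widehat X^{\otimes d})=v,\qquad F(v\otimes\widehat X^{\otimes d})=P(X)v.$$
On the full tensor space, let $\Pi_l$ project the $l$th of the last $d$ slots orthogonally onto $\mathbb R\widehat X$. Set
$$K(X)[\zeta]:=\|\widehat X\|^2\sum_{l=1}^d\|\zeta-\Pi_l\zeta\|^2.$$
This is a polynomial of degree at most two in $X$, because $\|\widehat X\|\,\|\Pi_l\zeta\|$ is the norm of the contraction of $\zeta$ with $\widehat X$ in that slot. The projections commute and $\|\widehat X\|\ge1$. Applying $\Pi_1\cdots\Pi_d$ therefore shows that every $\zeta\in\mathcal Z$ can be written as
$$\zeta=v'\otimes\widehat X^{\otimes d}+\zeta',\qquad\|\zeta'\|^2\le K(X)[\zeta].\tag{3.6}$$

The variables of $M$ are $(x,z,\sigma,Z)$, with $\sigma\in\mathbb R$ and $Z\in\mathcal Z$. On a tangent vector with $x$-part $v$ and $Z$-part $\zeta$, its value is
$$M:=\|v-\sigma E\zeta\|^2+\sigma^2\|F\zeta\|^2+K(X)[\zeta]+(\sigma-1)^2\|v\|^2.$$

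(1) Lines in the $z$- and $\sigma$-directions are null. At a point with $\sigma=0$, so is the line in the $Z$-direction $v'\otimes\widehat X^{\otimes d}$. By Fact 2, $f$ is a function $g(x)$ plus a linear function of the other variables. By continuity of $M$, for almost every $x$ we have $\nabla^2g(x)[v]\le M$ for all $z,\sigma,v,\zeta$. Set $\sigma=1$. The choices $\zeta=0$ and $\zeta=v\otimes\widehat X^{\otimes d}$ give (3.5).

(2) Let $H=\nabla^2g(x)$ satisfy (3.5). If $|\sigma-1|\ge1$, then $H[v]\le\|v\|^2\le M$. Otherwise $|\sigma|\le2$. Since $H[\cdot]^{1/2}$ is a seminorm, (3.6) gives
$$
\begin{aligned}
H[v]^{1/2}&\le\|v-\sigma v'\|+\|\sigma P(X)v'\|\\
&\le\|v-\sigma E\zeta\|+\|\sigma F\zeta\|+2(\|E\|+\|F\|)\|\zeta'\|\\
&\le2(1+\|E\|+\|F\|)\,M^{1/2}.\qquad\square
\end{aligned}
$$

**THEOREM 4** (cubic realization). *From $P_1,\dots,P_r$ one can construct a cubic monotone $T$ on $\mathbb R^n\times\mathbb R^{N-n}$, with rational coefficients, such that*

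(i) *every component of $T$ has the form $g(x)+\langle c,x'\rangle$ with $g$ admissible;*

(ii) *for some $\varepsilon>0$, the function $\varepsilon g(x)$ is a component of $T$ whenever $g$ is admissible.*

*If the coefficients of the $P_i$ are rational polynomials in a parameter $e$, then so are those of $T$, and $N$ does not depend on $e$.*

*Proof.* Introduce auxiliary variables $\tau_1,\dots,\tau_{r-1}$, put $\tau_r=1-\sum_{i<r}\tau_i$, and stack the matrices $\tau_iP_i$ into one matrix $P$. Then
$$\|Pv\|^2=\sum_i\tau_i^2\|P_iv\|^2\ge\frac1r\min_i\|P_iv\|^2.$$
A function admissible for $P$ is admissible for the list. If $g$ is admissible for the list, then $g/r$ is admissible for $P$. Now apply Lemma 3 and then Lemma 2. $\square$

## 4. Networks and potentials.

The bounds (3.5) are local, but convexity lets us use them to compare values at distant points. A *network* on $\mathbb R^k$ is a finite list of triples $(a_i,b_i,\beta_i)$, $i\ge1$, of rational polynomial mappings in a real vector $z$. Here $a_i,b_i$ take values in $\mathbb R^k$, and $\beta_i$ is real valued. For each $z$ we speak of an *edge* from $a_i(z)$ to $b_i(z)$ of *weight* $\beta_i(z)$. A *potential with margin* $c$ is a function $U:\mathbb R^k\to\mathbb R$ such that
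$$U(b_i(z))-U(a_i(z))\le\beta_i(z)-c\qquad\text{for all }i,z.$$
For convex $U$ we write $U_\infty(x)=\lim_{R\to\infty}U(Rx)/R$.

**PROPOSITION 5.** *From a network one can construct a cubic monotone $T$ with rational coefficients and the following properties.*

(i) *If the network has a sublinear $L$-Lipschitz potential with margin $c$, where $L\le1$ and $c>L^2/2$, then $T$ is not acyclic.*

(ii) *If $T$ has a nonaffine component $f$, then the network has a convex potential $U$ with positive margin and with $U_\infty$ finite. If $\nabla f$ is computable, then so is $U_\infty$.*

*Polynomial dependence on a parameter is preserved as in Theorem 4.*

*Proof.* For $x,y\in\mathbb R^k$ put
$$\alpha_0=1+\|x-y\|^2,\qquad\alpha_i=\beta_i(z)+\|x-a_i(z)\|^2+\|y-b_i(z)\|^2\quad(i\ge1).$$
We work with points $p=(x,y,t)\in\mathbb R^n$, $n=2k+1$, and the reflection $J(x,y,t)=(y,x,-t)$. The auxiliary variables are $z$, $w\in\mathbb R$, and $\xi\in\mathbb R^n$. Writing $v_x$ for the $x$-part of $v$, define, for $i\ge0$,
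$$
\begin{aligned}
P_i^+(p)v&=\big(v_x,\ (2t-\alpha_i-w^2)\,v\big),\\
P_i^-(p)v&=P_i^+(Jp)Jv,\\
P^0(p)v&=\big(\langle\xi,v\rangle,\ v-\langle\xi,v\rangle p\big).
\end{aligned}
$$
Let $T$ be the mapping that Theorem 4 assigns to this list. The set of admissible functions is convex and invariant under composition with $J$.

(i) We have $Ls\le s^2+L^2/4$ for real $s$. With $c'=\min\{c-L^2/2,\,3/4\}>0$, the given potential therefore satisfies
$$U(y)-U(x)\le\alpha_i-c'\qquad\text{for all }x,y,z\text{ and }i\ge0.\tag{4.1}$$
Put
$$G(x,y,t)=\max\{U(x)+t,\ U(y)-t\},\qquad g=G*\rho,\qquad\rho=\rho_{c'/12}.$$
The function $G$ is sublinear and Lipschitz. So $g$ is smooth, convex, nonaffine, and $J$-invariant, and $\nabla^2g\le CI$ for some $C$. We check that the other bounds in (3.5) hold up to a constant factor.

Consider $P_i^+$. If $|2t-\alpha_i-w^2|\ge c'/2$, the bound follows from $\nabla^2g\le CI$. Otherwise (4.1) gives $2t+U(x)-U(y)\ge c'/2$. The left-hand side is $3$-Lipschitz, so $G=U(x)+t$ within distance $c'/6$ of $p$. Near $p$, then, $g$ is $t$ plus a function of $x$, and $\nabla^2g(p)[v]\le C\|v_x\|^2$. The case of $P_i^-$ follows by symmetry.

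For $P^0$, homogeneity of $G$ gives
$$g(rp)-rG(p)=\int\big(G(p-q)-G(p)\big)\,r^{n+1}\rho(rq)\,dq\qquad(r>0).$$
Differentiate twice at $r=1$. Since $G$ is Lipschitz, we get $\nabla^2g(p)[p]\le C'$ with $C'$ independent of $p$. Hence
$$\nabla^2g(p)[v]\le2C'\langle\xi,v\rangle^2+2C\|v-\langle\xi,v\rangle p\|^2.$$
A positive multiple of $g$ is thus admissible, and $T$ is not acyclic.

(ii) By Theorem 4, the restriction of $f$ to $\mathbb R^n\times\{0\}$ is admissible and nonaffine. Let $g$ be the average of this restriction and its composition with $J$. Then $g$ is admissible and $J$-invariant. It is nonaffine, because a sum of convex functions is affine only if both are. If $\nabla f$ is computable, so is $\nabla g$.

Consider the open set
$$\Omega=\{(x,y,t)\mid 2t>\alpha_i(x,y,z)\text{ for some }i\ge0\text{ and some }z\}.$$
It is closed under increasing $t$ and contains $\{2t>\alpha_0\}$. Hence $\Omega$ is connected, as is each of its slices with $x$ fixed.

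At any point of $\Omega$ we can choose $i,z,w$ with $2t-\alpha_i-w^2=0$. Almost everywhere in $\Omega$, therefore, $0\le\nabla^2g[v]\le\|v_x\|^2$, and so $\nabla^2g\,v=0$ whenever $v_x=0$. It follows that $\nabla_yg=\eta$ and $\partial_tg=\lambda$ are constant on $\Omega$. The $J$-invariant function $\tilde g=g-\langle\eta,x+y\rangle$ then satisfies
$$\tilde g=u(x)+\lambda t\ \text{ on }\Omega,\qquad\tilde g=u(y)-\lambda t\ \text{ on }J\Omega\tag{4.2}$$
for some function $u$. Fixing $y=0$ and taking $t$ large shows that $u$ is convex on every ball.

Fix $x,y$ and put $\theta(t)=\tilde g(x,y,t)$. The derivative $\theta'$ is nondecreasing and $1$-Lipschitz. It equals $-\lambda$ near $-\infty$ and $\lambda$ near $+\infty$, so $\lambda\ge0$. If $\lambda=0$, then $\tilde g=u(x)=u(y)$ everywhere, which would make $g$ affine. Thus $\lambda>0$.

For any $i,z$, put $t_0=\alpha_i(x,y,z)/2$. By (4.2) and continuity, $\theta(t_0)=u(x)+\lambda t_0$ and $\theta'(t_0)=\lambda$. Therefore
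$$u(x)-u(y)+\lambda\alpha_i=\int_{-\infty}^{t_0}(\theta'(t)+\lambda)\,dt\ge\int_0^{2\lambda}(2\lambda-s)\,ds=2\lambda^2.$$
Taking $x=a_i(z)$ and $y=b_i(z)$ shows that $U=u/\lambda$ is a potential with margin $2\lambda$.

It remains to compute $U_\infty$. The bound for $P^0$, with $v=p$ and $\xi=p/\|p\|^2$, gives $\nabla^2g(p)[p]\le1$ almost everywhere. On almost every ray, the function $r\mapsto\langle\nabla g(rp),p\rangle$ thus has derivative between $0$ and $r^{-2}$ almost everywhere. By integration and continuity,
$$0\le\langle\nabla g(R'p)-\nabla g(Rp),p\rangle\le1/R\qquad(0<R\le R')$$
for every $p$. Hence $g_\infty(p)$ is finite and lies within $1/R$ of $\langle\nabla g(Rp),p\rangle$. Since $(Rx,Rx,1)\in\Omega$ and $|\partial_tg|\le\lambda$, (4.2) gives
$$\lambda U_\infty(x)=g_\infty(x,x,0)-2\langle\eta,x\rangle.$$
Finally, $\eta$ and $\lambda$ are coordinates of $\nabla g(0,0,1)$. So $U_\infty$ is computable if $\nabla g$ is. $\square$

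Part (i) requires a sublinear potential. The next lemma shows that a polynomial change of variables supplies one. Write $\|s\|_+=(1+\|s\|^2)^{1/2}$, and define
$$\iota:\mathbb R^k\to\mathbb R^{k+2},\qquad\iota(s)=\|s\|_+^4\,\big(1,\ s,\ \|s\|^2\big).$$

**LEMMA 6.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be $\mathcal C^2$, and suppose that $\varphi$ and its first two derivatives are $O(\|s\|_+^2)$. Then $\varphi=U\circ\iota$ for some Lipschitz sublinear $U$.*

*Proof.* The function $\psi(s)=\varphi(s)/\|s\|_+^4$ and its first two derivatives are bounded in norm by $C\|s\|_+^{-2}$. For $r,s\in\mathbb R^k$, put $\tau=\|s-r\|/\|r\|_+$. We claim that
$$|\psi(s)-\psi(r)-\langle\nabla\psi(r),s-r\rangle|\le10C\tau^2.$$
If $\tau\le1/2$, then $\|\cdot\|_+\ge\|r\|_+/2$ on $[r,s]$, and Taylor's formula bounds the left-hand side by $2C\tau^2$. Otherwise it is at most $2C+C\tau\le10C\tau^2$. Consequently $\psi=\max_rq_r$, where
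$$q_r(s)=\psi(r)+\langle\nabla\psi(r),s-r\rangle-10C\,\|s-r\|^2/\|r\|_+^2.$$
Expanding gives $q_r(s)=\langle y_r,(1,s,\|s\|^2)\rangle$, with vectors $y_r$ bounded uniformly in $r$. Take $U(x)=\sup_r\langle y_r,x\rangle$. $\square$

To detect integer points we use
$$\delta(m):=\sum_i\sin^2(\pi m_i),$$
a device that goes back to Richardson [11]. Here it occurs only in potentials, so the networks remain polynomial.

**LEMMA 7.** *Let $D$ be a polynomial of degree at most $d$ with integer coefficients. There is a $\kappa>0$ such that, whenever $|D(m)|<1/2$ and $\|m\|_+^{2d}\delta(m)<\kappa$, the polynomial $D$ has an integer zero within distance $1/8$ of $m$.*

*Proof.* Let $m'$ be a nearest integer point. Since $\delta(m)\ge4\|m-m'\|^2$, we have $\|m-m'\|\le\frac12\sqrt\kappa\,\|m\|_+^{-d}$. Within unit distance of $m$ we also have $\|\nabla D\|\le C\|m\|_+^d$. For small $\kappa$, it follows that $\|m-m'\|<1/8$ and $|D(m')|<1$. As $D(m')$ is an integer, it is zero. $\square$

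## 5. Undecidable examples.

We rely on the following theorem of Matiyasevich, Robinson, Davis, and Putnam. Here $\mathbb N$ includes zero.

**THEOREM 8** (Diophantine representation [5]). *For every recursively enumerable $W\subset\mathbb N^j$ there is an integer polynomial $D$ such that a point $a\in\mathbb N^j$ belongs to $W$ exactly when $D(a,m)=0$ has a solution $m$ in nonnegative integers.*

Replacing each unknown by a sum of four squares, we may assume that solvability in integers is equivalent to solvability in nonnegative integers. We can now prove our first main result.

**THEOREM 9** (undecidability). *Let $S\subset\mathbb N$ be a $\Pi_2$ set. There are an integer $N$ and cubic monotone mappings $T_e:\mathbb R^N\to\mathbb R^N$, $e\in\mathbb N$, whose coefficients are integer polynomials in $e$, such that*
$$T_e\text{ is acyclic}\iff e\in S.$$

*Proof.* Write $S=\{e\mid\forall i\,\exists l\ \mathcal R(e,i,l)\}$, and put
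$$W_e=\{j\in\mathbb N\mid\forall i\le j\ \exists l\ \mathcal R(e,i,l)\}.$$
Then $W_e=\mathbb N$ if $e\in S$, and $W_e$ is finite otherwise. The relation $j\in W_e$ is recursively enumerable. Choose $D$ so that it holds exactly when $D(e,j,m_2,\dots,m_k)=0$ is solvable in integers, or equivalently in nonnegative integers.

For $m=(m_0,\dots,m_k)\in\mathbb R^{k+1}$, define
$$B(m)=1+m_1^2+\dots+m_k^2,\qquad D_e(m)=D(e,m_1,\dots,m_k)^2+\big(m_0-m_1B(m)\big)^2.$$
Let $d$ bound the degree of $D_e$ in $m$ for all $e$, and put
$$\nu(m)=\|m\|_+^{2d+2},\qquad\beta(m)=B(m)+\|m\|_+^2D_e(m)^2.$$
Consider the network on the points $(m,h)\in\mathbb R^{k+1}\times\mathbb R$ with edges
$$
\begin{aligned}
(m,h)&\to(m+\mathbf e_i,h)&&\text{of weight }0\qquad(0\le i\le k),\\
(m,\nu(m))&\to(0,\nu(m))&&\text{of weight }\beta(m),
\end{aligned}\tag{5.1}
$$
where the $\mathbf e_i$ are the standard basis vectors. Form a second network by applying $\iota$ to both ends of every edge and keeping the weights. Let $T_e$ be the mapping that Proposition 5 assigns to it. Multiplying by a fixed positive integer clears denominators and does not affect acyclicity.

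Suppose first that $e\in S$. If $T_e$ were not acyclic, composing the potential from Proposition 5(ii) with $\iota$ would give a potential for (5.1) with some margin $c>0$. For each $j$, the polynomial $D_e$ has a zero $m\in\mathbb N^{k+1}$ with $m_1=j$ and $m_0=jB(m)$. Walk from $(0,\nu(m))$ to $(m,\nu(m))$ along edges of weight zero, and return along the edge of weight $\beta(m)=B(m)$. This closed walk has more than $jB(m)$ edges. Summing the potential inequalities along it gives $cjB(m)\le B(m)$, which is false for large $j$. So $T_e$ is acyclic.

Now suppose that $e\notin S$, and let $j_0\ge0$ be an upper bound for $W_e$. Put
$$\varphi(m,h)=-\sum_{i=0}^km_i+h\,\delta(m).$$
We claim that, for some $C>0$, every edge $a\to b$ of (5.1) satisfies
$$1+\varphi(b)-\varphi(a)\le C\cdot(\text{weight of the edge}).\tag{5.2}$$
On edges of the first kind both sides vanish. On those of the second kind, (5.2) reads
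$$1+\sum_im_i-\nu(m)\delta(m)\le C\beta(m).\tag{5.3}$$
Let $\kappa$ be given by Lemma 7 for $D_e$. There are three cases.

If $|D_e(m)|\ge1/2$, then $\beta(m)\ge\|m\|_+^2/4$, and (5.3) holds for large $C$.

If $\|m\|_+^{2d}\delta(m)\ge\kappa$, the left-hand side of (5.3) is at most $1+\sum_im_i-\kappa\|m\|_+^2$. This is bounded above, while $\beta\ge1$.

In the remaining case, $D_e$ has an integer zero $m'$ within distance $1/8$ of $m$. Either $m_1'<0$ or $m_1'\in W_e$, so $m_0'\le j_0B(m')$. Moreover $m_i'\le(m_i')^2$ and $B(m')\le2B(m)$. Thus
$$1+\sum_im_i\le k+2+(j_0+1)B(m')\le(k+2j_0+4)\,\beta(m).$$
This proves (5.2).

By Lemma 6, $\varphi=U\circ\iota$ with $U$ sublinear and $L$-Lipschitz for some $L$. All weights are nonnegative. For $0<\varepsilon\le1/C$, (5.2) therefore shows that $\varepsilon U$ is a potential with margin $\varepsilon$ for the second network. When $\varepsilon$ is small, $\varepsilon L\le1$ and $\varepsilon>(\varepsilon L)^2/2$. By Proposition 5(i), $T_e$ is not acyclic. $\square$

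**COROLLARY 10** (complexity of acyclicity). *There is an integer $N$ for which the following hold.*

(1) *Acyclicity of cubic monotone mappings $\mathbb R^N\to\mathbb R^N$ with integer coefficients is $\Pi_2$-complete. In particular, neither the acyclic ones nor the others can be enumerated by an algorithm.*

(2) *The acyclic monotone mappings do not form a semialgebraic subset of the space of real cubic mappings $\mathbb R^N\to\mathbb R^N$.*

*Proof.* Apply Theorem 9 to a $\Pi_2$-complete set $S$. Together with Proposition 1, this gives (1). If the set in (2) were semialgebraic, its preimage under the polynomial curve $e\mapsto T_e$ would be a finite union of points and intervals. Then $S$ would be finite or cofinite, which is false. $\square$

By Fact 3, both assertions fail in degree two.

## 6. Noncomputable decompositions.

Corollary 10 concerns a procedure that works for all cubic mappings at once. It leaves open whether each individual mapping has a computable decomposition, and we now show that this is also false.

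There are disjoint recursively enumerable sets $S_0,S_1\subset\mathbb N$ such that no decidable set contains $S_0$ and misses $S_1$ [12]. Such pairs are a classical source of noncomputable solutions in analysis; see, for instance, [10].

**THEOREM 11** (noncomputability). *There are an integer $N$ and a cubic monotone $T:\mathbb R^N\to\mathbb R^N$ with integer coefficients such that*

(i) *$T$ is not acyclic;*

(ii) *every component of $T$ with computable gradient is affine.*

*Consequently, in every Asplund decomposition $T=\nabla f+A$, neither $\nabla f$ nor $A$ is computable.*

*Proof.* By Theorem 8 and the four squares theorem, there are integer polynomials $D_0,D_1$ in $m=(m_1,\dots,m_k)$ such that $S_j$ is exactly the set of first coordinates of integer zeros of $D_j$. Choose $d$ and $\kappa$ so that Lemma 7 applies to both, and choose an integer $K\ge2/\kappa$. For $x\in\mathbb R$ put
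$$\nu(m)=K\|m\|_+^{2d},\qquad\theta_j(x,m)=8D_j(m)^2+128(x-m_1)^2.$$
We use points $(x,m,h)\in\mathbb R\times\mathbb R^k\times\mathbb R$ and the base point $o=(-1,0,0)$. Consider the network
$$
\begin{aligned}
(x,0,0)&\leftrightarrow(x,0,h)&&\text{of weight }0,\\
(x,m,h)&\leftrightarrow(x,m+\mathbf e_i,h)&&\text{of weight }0\qquad(1\le i\le k),\\
o&\to(x,m,-\nu(m))&&\text{of weight }\theta_0(x,m)-1,\\
(x,m,\nu(m))&\to o&&\text{of weight }\theta_1(x,m)-1,
\end{aligned}\tag{6.1}
$$
where $\leftrightarrow$ denotes an edge in each direction.

Any potential $\psi$ with margin $0$ satisfies $\psi(x,m,h)=\psi(x,0,0)$ for integer $m$. Using the last two kinds of edges at integer zeros of $D_0$ and $D_1$, with $x=m_1$, we obtain
$$\psi(l,0,0)-\psi(o)\le-1\quad(l\in S_0),\qquad\psi(l,0,0)-\psi(o)\ge1\quad(l\in S_1).$$
Hence *no potential for* (6.1) *with margin $0$ is computable*. Otherwise we could approximate these differences to within $1/2$, and the signs of the approximations would give a decidable set separating $S_0$ from $S_1$.

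Nevertheless, a smooth potential exists. Let $\chi:\mathbb R\to[-1,1]$ be smooth, with bounded first and second derivatives, and constant on $[l-1/4,l+1/4]$ for each integer $l$. Take the constant to be $-1$ if $l\in S_0$, $1$ if $l\in S_1$, and $0$ otherwise. Put
$$\varphi(x,m,h)=\chi(x)+h\,\delta(m).$$
This function takes equal values at the two ends of every edge of the first two kinds, and $\varphi(o)=0$. For the other edges we need
$$1+(-1)^j\chi(x)\le\theta_j(x,m)+\nu(m)\delta(m)\qquad(j=0,1).\tag{6.2}$$
This is clear if the right-hand side is at least $2$. Otherwise
$$|D_j(m)|<1/2,\qquad|x-m_1|<1/8,\qquad\|m\|_+^{2d}\delta(m)<\kappa.$$
By Lemma 7, $x$ then lies within $1/4$ of a point of $S_j$, and the left-hand side of (6.2) is zero. So $\varphi$ is a potential with margin $0$.

By Lemma 6, $\varphi=U\circ\iota$ with $U$ sublinear and Lipschitz. Choose a rational $\varepsilon>0$ for which $\varepsilon U$ is $1$-Lipschitz. Form a second network by replacing each edge $a\to b$ of weight $\beta$ in (6.1) with the edges
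$$w^2\iota(a)\to w^2\iota(b)\quad\text{of weight }1+\varepsilon w^2\beta\qquad(w\in\mathbb R).$$
Let $T$ be the mapping that Proposition 5 assigns to this network. By homogeneity, $\varepsilon U$ is a potential for it with margin $1$. Proposition 5(i) gives (i).

Suppose that $T$ has a nonaffine component with computable gradient. Proposition 5(ii) then gives a convex potential $V$ for the second network, with positive margin and with $V_\infty$ finite and computable. Dividing its inequalities by $w^2$ and letting $w\to\infty$ gives
$$V_\infty(\iota(b))-V_\infty(\iota(a))\le\varepsilon\beta$$
for every edge of (6.1). Thus $\varepsilon^{-1}V_\infty\circ\iota$ is a computable potential for (6.1) with margin $0$, which is impossible. This proves (ii). Both properties persist when we multiply $T$ by a positive integer to clear denominators.

Finally, let $T=\nabla f+A$ be an Asplund decomposition. If $f$ were affine, $T$ would be acyclic. So $\nabla f$ is not computable, by (ii), and neither is $A=T-\nabla f$. $\square$

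## 7. Conclusion.

The criteria of [4] make the existence of skew decompositions decidable for polynomial monotone operators with rational coefficients. We have shown that there is no such algorithmic test for acyclicity, and that Asplund's theorem can fail to have a computable solution. Both phenomena appear in degree three, the first degree in which nonaffine monotone polynomial mappings exist. Our results do not exclude an iteration that converges to an Asplund decomposition. They do show that, for the operator of Theorem 11, no computable iteration can do so with computable error bounds tending to zero.

Three questions seem natural. (1) What is the least dimension in which acyclicity of polynomial monotone mappings is undecidable, and is the planar problem decidable? (2) Does undecidability persist for homogeneous cubic mappings? (3) Does every strongly monotone polynomial mapping with rational coefficients have a computable Asplund decomposition?
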